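# Higher Order Boundary Bias Reduction When the Exponents of the Bias Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract:** Boundary corrections of order $s$ for density estimators assume $s$ bounded derivatives. We allow a bounded density to contain, in addition, finitely many terms $cy^{\lambda}$ with unknown coefficients and unknown positive exponents. Given an upper bound on their number and a lower bound on the exponents, a nonlinear estimator has bias $O(\gamma^s)$ and variance $O(1/(N\gamma))$ uniformly on the half-line, for window widths $\gamma$ of order at least $N^{-1/(2s+1)}$. A data-driven version needs neither bound and attains the optimal mean squared error $N^{-2s/(2s+1)}$. At the boundary, the best rate exponent for linear estimators is shown to be a harmonic measure. It is strictly smaller as soon as one exponent ranges over an interval below $s$.

## 1. Introduction

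Boundary bias in kernel density estimation is usually removed by a linear combination that cancels the first terms of a Taylor expansion. Gasser and Müller (1979), Rice (1984) and Jones (1993) are early examples. Bearse and Rilstone (2009) combine a kernel estimator with its derivatives. If the density $f$ on $[0,\infty)$ has $s$ bounded derivatives, and a matrix of incomplete moments is uniformly invertible, they obtain bias $O(\gamma^s)$ uniformly in $y\ge0$ and variance of order $1/(N\gamma)$. Here $N$ is the sample size and $\gamma$ the window width. The best resulting mean squared error (MSE) has order $N^{-2s/(2s+1)}$. Local polynomial methods give the same orders (Cheng, Fan and Marron, 1997; Cattaneo, Jansson and Ma, 2020). Bertin, Klutchnikoff and Ouimet (2025) and Bertin and Klutchnikoff (2026) extend them to unknown smoothness and to complicated domains.

All of these results need $f$ to be close to a polynomial near the boundary, and duration densities often are not. Gamma and Weibull densities contain fractional powers of $y$. The hazard $1+\frac32\sqrt y$ gives $f(0)=1$ and $f'(0)=\infty$. When a term $cy^\lambda$ with non-integer $\lambda<s$ is present, these theories guarantee no better MSE at zero than $N^{-2\lambda/(2\lambda+1)}$.

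This paper shows that such terms do not affect the attainable rate, even when their exponents are unknown. For bounded densities we prove the following.

* Suppose there are at most $m$ such terms, with exponents at least $a>0$. One estimator, built from $m$ and $a$, has the bias and variance orders of Bearse and Rilstone uniformly in $y\ge0$, provided $\liminf N\gamma^{2s+1}>0$ (Propositions 1 and 2). This proviso is necessary when $m\ge1$ and $a<s$ (Proposition 5).
* The MSE $N^{-2s/(2s+1)}$ is attained without knowing $m$ or $a$, and with no logarithmic loss (Proposition 3).
* No linear estimator can do this, whatever its kernel, order or window. We find the exact rate exponent for linear estimators of $f(0)$, for every compact set of possible exponents in $(0,s]$ (Proposition 4).

The idea is visible with one term. Let $f(u)=f(0)+cu^\lambda$ near zero, and let $v_j$ be the average of $f$ over $[0,2^{-j}\gamma]$. Then $v_j=f(0)+c'\rho^j$ with $\rho=2^{-\lambda}$. The combination $2v_1-v_0$ cancels the bias only if $\lambda=1$. For any $\lambda>0$ and $c\neq0$, however,

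$$f(0)=v_2+(v_1-v_0)\frac{\rho^2}{1-\rho},\qquad \rho=\frac{v_2-v_1}{v_1-v_0}.\tag{1.1}$$

This is Aitken's (1926) extrapolation. With data, $\rho$ is poorly determined when $v_1-v_0$ is small, but then it multiplies a small number. So $f(0)$ depends stably on the data although $\lambda$ does not. We establish this stability for any number of terms and at every $y$.

The closest earlier work we know concerns other problems. Feuerverger and Hall (1999) and Beirlant et al. (1999) reduce the bias of tail index estimators by fitting one unknown exponent. Goldenshluger and Nemirovski (1997) denoise signals close to unknown exponential sums, up to logarithmic factors.

Several of our tools are also borrowed. Lemma 1 is an inequality of Turán–Remez type (see Borwein and Erdélyi, 1995). The estimator joins minimum distance fitting (Devroye and Lugosi, 2001) to McShane's (1934) extension formula. The lower bounds use the duality of Donoho and Liu (1991) and the convex hull argument for linear estimators found in Cai and Low (2004). Polyanskiy, Suresh and Wu (2017) evaluate a similar dual problem by complex analysis.

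Section 2 gives the estimator, its properties and an example. Section 3 compares it with all linear estimators. Section 4 closes the paper.

## 2. Asymptotic properties and example

Let $Y_1,\dots,Y_N$ be i.i.d. with density $f$ on $[0,\infty)$, distribution function $F$ and empirical distribution function $F_N$. Fix an integer $s\ge1$ and a number $L\ge2$. We write $|g^{(s)}|\le L$ to mean that $g^{(s-1)}$ is Lipschitz with constant $L$.

For $m\ge0$ and $0<a\le1$, let $\mathcal F(m,a)$ be the set of densities such that $f\le L$, $|f^{(s)}|\le L$ on $[\frac12,\infty)$, and

$$f(u)=\sum_{l=1}^m c_lu^{\lambda_l}+g(u)\quad\text{on }[0,1],\qquad \lambda_l\ge a,\quad |g^{(s)}|\le L.\tag{2.1}$$

The coefficients may be zero or arbitrarily large, and the exponents may be arbitrarily close together. The case $m=0$ covers the densities of Bearse and Rilstone. Every bounded gamma or Weibull density, and every finite mixture of these, belongs to the class for suitable $m,a,L$.

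Let $\mathcal P(n,a)$ be the set of all functions $p(u)=c_0+\sum_{l=1}^nc_lu^{\lambda_l}$ with real coefficients and all $\lambda_l\ge a$. For $y\ge0$ and a distribution function $G$, put

$$I=[y,y+\gamma],\qquad \Delta(G,p)=\frac1\gamma\sup_{x\in I}\Big|G(x)-G(y)-\int_y^xp\Big|.$$

With $n=m+s-1$ and $A=32(64/a)^{2n}$, the estimator is

$$\tilde f(y)=T(F_N),\qquad T(G)=\inf_{p\in\mathcal P(n,a)}\{p(y)+A\,\Delta(G,p)\}.\tag{2.2}$$

The infimum can be taken over a countable dense set of parameters, so it is measurable. Its finiteness and stability come from the following inequality.

**Lemma 1.** For $n\ge0$, $0<a\le1$, $p\in\mathcal P(n,a)$, $y\ge0$ and $\gamma>0$,

$$|p(y)|\le 32\Big(\frac{64}a\Big)^n\frac1\gamma\sup_{x\in I}\Big|\int_y^xp\Big|.$$

**Proof:** By Descartes' rule of signs, a nonzero $p$ has at most $n$ positive zeros. Hence

$$\int_I|p|\le2(n+1)\sup_{x\in I}\Big|\int_y^xp\Big|.\tag{2.3}$$

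Put $\lambda_0=0$ and $E_tp(u)=p(e^tu)$ for $t>0$. The operator $\prod_{l=0}^n(1-e^{-t\lambda_l}E_t)$ annihilates $p$, and each $e^{-t\lambda_l}\le1$. Thus $|p(x)|\le\sum_{j=1}^{n+1}\binom{n+1}{j}|p(xe^{jt})|$. Averaging over $0<t<\ell/(n+1)$ gives, for $x,\ell>0$,

$$|p(x)|\le\frac{(n+1)2^{n+1}}{\ell}\int_x^{xe^\ell}|p(u)|\frac{du}u.\tag{2.4}$$

Let $x_0=2^{-n-2}\gamma$, and suppose $x\in[y,y+\gamma/2]$ and $x\ge x_0$. Choose $\ell$ with $xe^\ell=x+\gamma/2$. Since $x\log(1+\gamma/(2x))$ increases with $x$, we have $x\ell\ge x_0\log3\ge x_0$. Therefore

$$|p(x)|\le Q:=(n+1)2^{2n+3}\gamma^{-1}\int_I|p|.\tag{2.5}$$

In particular $|p(y)|\le Q$ if $y\ge x_0$.

If $0<y<x_0$, choose the integer $t>n$ for which $x=2^ty\in(\gamma/4,\gamma/2]$. The sequence $v_j=p(2^{-j}x)$ satisfies $|v_j|\le Q$ for $0\le j\le n$, by (2.5). It is a linear combination of the sequences $z_l^j$, where $z_0=1$ and $z_l=2^{-\lambda_l}\le1-a/2$ for $l\ge1$. Newton's interpolation formula gives, at each $z\in\{z_0,\dots,z_n\}$,

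$$z^t=\sum_{j=0}^nS_{t-j}(z_0,\dots,z_j)\prod_{l<j}(z-z_l),$$

where $S_r$ is the sum of all monomials of degree $r$ in its arguments. Here

$$0\le S_r(1,z_1,\dots,z_j)\le\prod_{l=1}^j(1-z_l)^{-1}\le(2/a)^j,$$

and the absolute coefficients of $\prod_{l<j}(z-z_l)$ sum to at most $2^j$. Consequently

$$|p(y)|=|v_t|\le Q\sum_{j=0}^n(4/a)^j\le2(4/a)^nQ.$$

For $y=0$, take $x=\gamma/2$ and let $t\to\infty$ to get the same bound. Now use (2.3) and $(n+1)^2\le4^n$. QED

The difference of two members of $\mathcal P(n,a)$ lies in $\mathcal P(2n,a)$. Lemma 1 therefore gives, for all $p,q\in\mathcal P(n,a)$ and all $G$,

$$|p(y)-q(y)|\le A\{\Delta(G,p)+\Delta(G,q)\}.\tag{2.6}$$

It follows from (2.2) and (2.6) that

$$|T(G)-q(y)|\le A\,\Delta(G,q)\qquad\text{for every }q\in\mathcal P(n,a).\tag{2.7}$$

The definition of $T$ also shows that

$$|T(F_N)-T(F)|\le AW,\qquad W=\gamma^{-1}\sup_{x\in I}|(F_N-F)(x)-(F_N-F)(y)|.\tag{2.8}$$

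To bound $W$, let $P=\int_If$ and let $J$ be the number of observations in $I$. Conditioning on $J$ gives $N\gamma W\le\sqrt J D+|J-NP|$, where $D$ is the normalized Kolmogorov statistic of those $J$ observations. Massart's (1990) inequality states that $\Pr(D>t\mid J)\le2e^{-2t^2}$, so $\mathcal E[D^2\mid J]\le1$. Both $\mathcal EJ^3$ and $\mathcal E(J-NP)^6$ are $O(NP+(NP)^3)$. Since $P\le L\gamma$,

$$\mathcal EW^2\le\frac{4P}{N\gamma^2}\le\frac{4L}{N\gamma},\qquad \mathcal EW^6\le\frac{C_L}{(N\gamma)^3}\quad\text{if }N\gamma\ge1.\tag{2.9}$$

**Proposition 1.** Suppose that $f\in\mathcal F(m,a)$ and $\gamma\le\frac12$. Then, for all $y\ge0$,

$$|T(F)-f(y)|\le AL\gamma^s,\qquad \big(\mathcal E[\tilde f(y)-f(y)]^2\big)^{1/2}\le AL\gamma^s+2A\sqrt{\frac L{N\gamma}}.$$

If $\liminf N\gamma^{2s+1}>0$, then $\mathcal E\tilde f(y)-f(y)=O(\gamma^s)$, uniformly in $y\ge0$ and $f\in\mathcal F(m,a)$.

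**Proof:** If $y\le\frac12$, then $I\subset[0,1]$. Define $p_f$ by replacing $g$ in (2.1) with its Taylor polynomial of degree $s-1$ at $y$. If $y>\frac12$, let $p_f$ be the corresponding Taylor polynomial of $f$. In both cases

$$p_f\in\mathcal P(m+s-1,a),\qquad p_f(y)=f(y),\qquad\Delta(F,p_f)\le L\gamma^s.\tag{2.10}$$

The first bound is (2.7) with $q=p_f$. The second follows from (2.8) and (2.9). Under the last condition, $(N\gamma)^{-1/2}=O(\gamma^s)$. QED

**Proposition 2.** For every density $f$, every $y\ge0$ and every $\gamma>0$,

$$\operatorname{Var}[\tilde f(y)]\le\frac{4A^2}{N\gamma}\cdot\frac1\gamma\int_y^{y+\gamma}f.$$

**Proof:** The variance is at most $\mathcal E[T(F_N)-T(F)]^2$. Apply (2.8) and the first inequality of (2.9). QED

The data can replace $m$ and $a$. For $n\ge1$, let $\tilde f_n$ be the estimator (2.2) with model $\mathcal P(n,1/n)$ and constant $A_n=32(64n)^{2n}$. Put $\tau=\gamma^s+(N\gamma)^{-1/2}$. Let $\hat n$ be the smallest $n$ for which some $p\in\mathcal P(n,1/n)$ has $\Delta(F_N,p)<A_n\tau$. It exists because $A_n\to\infty$. The only tuning inputs of $\tilde f_{\hat n}$ are $s$ and $\gamma$.

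**Proposition 3.** Suppose that $1/N\le\gamma\le\frac12$. For every $m$ and $a$ there is $C=C(s,L,m,a)$ such that

$$\sup_{f\in\mathcal F(m,a)}\ \sup_{y\ge0}\ \mathcal E[\tilde f_{\hat n}(y)-f(y)]^2\le C\Big(\gamma^{2s}+\frac1{N\gamma}\Big).$$

**Proof:** Fix an integer $n_0\ge\max(m+s-1,1/a)$. The models are nested, and $p_f$ belongs to all those with $n\ge n_0$. Put $Z=\Delta(F_N,p_f)\le L\gamma^s+W$. By (2.9), $\mathcal EZ^6\le C\tau^6$.

If $\hat n\le n_0$, take $p$ as in the definition of $\hat n$. By (2.7) and (2.6),

$$|\tilde f_{\hat n}(y)-f(y)|\le|\tilde f_{\hat n}(y)-p(y)|+|p(y)-p_f(y)|\le2A_{n_0}^2\tau+A_{n_0}Z.$$

If $\hat n>n_0$, minimality gives $A_{\hat n-1}\tau\le Z$. Since $A_{n+1}\le A_n^2$, (2.7) bounds the error by $A_{\hat n}Z\le Z^3/\tau^2$. Both bounds have second moment $O(\tau^2)$. QED

**Remarks:**

1. With $\gamma=N^{-1/(2s+1)}$ the MSE is $O(N^{-2s/(2s+1)})$. This is optimal already for $m=0$, a classical fact that is also the case $\Lambda=\emptyset$ of Proposition 4(ii).

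2. If the exponents are known, the model is a linear space. By Lemma 1 and the Hahn–Banach theorem, $T(G)$ can then be replaced by $\int_I[G(x)-G(y)]\,d\mu(x)$, where $\mu$ has total variation at most $A/\gamma$. This estimator is linear, so its bias is $O(\gamma^s)$ for every $\gamma\le\frac12$. For $m=0$ this recovers the orders of Bearse and Rilstone with no invertibility hypothesis.

3. Derivatives are handled in the same way. Apply (2.4) to $up'(u)$ and use that $p$ has at most $n+1$ monotone pieces. This gives $|xp'(x)|\le C\ell^{-1}\max_{[x,xe^\ell]}|p|$. Iterate $j$ times with $ye^{j\ell}=y+\min(y,\gamma)/2$ to get
$$|p^{(j)}(y)|\le C\min(y,\gamma)^{-j}\max_{[y,y+\gamma/2]}|p|.$$
Lemma 1, on windows of length $\gamma/2$, bounds this maximum. Also $p_f^{(j)}(y)=f^{(j)}(y)$ for $j<s$. So (2.2), with $p^{(j)}(y)$ for $p(y)$ and $C'\min(y,\gamma)^{-j}$ for $A$, estimates $f^{(j)}(y)$ at $y>0$ with root MSE $O(\min(y,\gamma)^{-j}\tau)$.

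For an example in closed form, take $s=2$, $m=1$ and $y=0$. Let $R(v_0,v_1,v_2)$ be the right side of (1.1) with $\rho$ clipped to $[0,2^{-a}]$, and put $R=v_2$ when $v_1=v_0$. With $d_j=v_j-v_{j-1}$, we have $R=v_2+d_1\phi(d_2/d_1)$, where $\phi$ is Lipschitz and constant on each side of a bounded interval. Hence $R$ is continuous with bounded partial derivatives, and so is Lipschitz. Put

$$\hat v_j=\frac{F_N(2^{-j}\gamma)}{2^{-j}\gamma},\qquad \hat w_j=2\hat v_{j+1}-\hat v_j,\qquad \check f(0)=R(\hat w_0,\hat w_1,\hat w_2).\tag{2.11}$$

The second step cancels the linear term of $g$, so $\mathcal E\hat w_j=f(0)+c''2^{-j\lambda_1}+O(\gamma^2)$. Without the remainder, $R$ returns $f(0)$ exactly. Thus four histogram values give MSE $O(\gamma^4+1/(N\gamma))$ uniformly over $\mathcal F(1,a)$. At $\gamma=N^{-1/5}$ this is $O(N^{-4/5})$.

## 3. Comparison Study

Our comparison is analytical and is made at $y=0$. Call an estimator linear if it equals $N^{-1}\sum_ik_N(Y_i)$ for a nonrandom function $k_N$. With nonrandom tuning, this includes boundary kernels, generalized jackknives and the estimator of Bearse and Rilstone, even if their order grows with $N$.

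Let $\Lambda\subset(0,s]$ be compact, possibly empty. Define $\mathcal G_m(\Lambda)$ as $\mathcal F(m,a)$, but with the condition $\lambda_l\ge a$ replaced by $\lambda_l\in\Lambda$ and $\sum|c_l|\le L$. The union $\mathcal G_\infty(\Lambda)$ of these classes is convex.

Put $\Gamma=\Lambda\cup\{z\in\mathbb C:\operatorname{Re}z=s\}$. Let $\omega=\omega(\Lambda)$ be the probability that planar Brownian motion started at $0$ reaches the line $\operatorname{Re}z=-\frac12$ before it reaches $\Gamma$. This is a harmonic measure, and

$$0<\omega(\Lambda)\le\omega(\emptyset)=\frac{2s}{2s+1}.$$

Equality holds exactly when $\Lambda$ has logarithmic capacity zero. Indeed, such a set is almost surely missed. Otherwise some compact part of $\Lambda$ inside the strip $-\frac12<\operatorname{Re}z<s$ has positive capacity, and with positive probability the path hits it and then leaves the strip on the left. The potential theory used in this section can be found in Port and Stone (1978).

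For $\Lambda=[a,s]$, put $\kappa=\pi/(2s+1)$. The map

$$z\mapsto\arcsin\frac{\sin\kappa(z+\frac12)}{\sin\kappa(a+\frac12)}$$

takes the strip slit along $\Lambda$ conformally onto $0<\operatorname{Re}w<\pi/2$. It sends the left line to $\operatorname{Re}w=0$ and $\Gamma$ to $\operatorname{Re}w=\pi/2$. Hence

$$\omega([a,s])=\frac2\pi\arccos\frac{\sin\frac{\pi}{4s+2}}{\sin\frac{(2a+1)\pi}{4s+2}}.\tag{3.1}$$

**Lemma 2.** Let $k\in L^2(0,1)$ and $M(z)=\int_0^1k(u)u^z\,du$. If $|M(z)|\le b|z+2|^s$ on $\Gamma$, then

$$|M(0)|\le2^{s+1}\|k\|_2^{\omega}\,b^{1-\omega}.$$

**Proof:** For $0<\eta<\frac12$, the function $G(z)=M(z)/(z+2)^s$ is analytic and bounded on $\operatorname{Re}z\ge-\frac12+\eta$. Stop the Brownian motion at the point $X$ where it first meets $\Gamma$ or the line $\operatorname{Re}z=-\frac12+\eta$. Let $\omega'$ be the probability that $X$ is on that line. By subharmonicity, $\log|G(0)|\le\mathcal E\log|G(X)|$.

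On that line the law of $X$ is dominated by the Poisson kernel of the half-plane, so its density is at most $1/(\pi(\frac12-\eta))$. By Plancherel's theorem, the integral of $|G|^2$ along the line is at most $2\pi\|k\|_2^2$. Jensen's inequality now gives

$$\log|G(0)|\le\frac{\omega'}2\log\frac{2\|k\|_2^2}{(\frac12-\eta)\omega'}+(1-\omega')\log b.$$

As $\eta\to0$, continuity of paths gives $\omega'\to\omega$. Finally $(4/\omega)^{\omega/2}\le2$. QED

The lower bounds use the following densities. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to one on $[0,\frac12]$ and to zero on $[1,\infty)$. For $z\in\Gamma\cup\{0\}$ and $|\zeta|=1$, put

$$\varphi_{z,\zeta}(u)=c\,\chi(u)\frac{\operatorname{Re}(\zeta u^z)}{|z+2|^s},\qquad f_0(u)=e^{-u},\qquad f_\psi=f_0+\psi-f_0\int\psi .$$

If $c=c(s)\in(0,1)$ is small enough, then

$$f_\psi\in\mathcal G_1(\Lambda)\quad\text{for}\quad\psi(u)=h^s(\theta\varphi_{z,\zeta}+\theta'\varphi_{0,1})(u/h),\tag{3.2}$$

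whenever $z\in\Gamma$, $0<h\le1$ and $\theta,\theta'\in[-1,1]$. To see this, note first that $\varphi_{z,\zeta}$ has $s$-th derivative $O(c)$ if $z=0$ or $\operatorname{Re}z=s$. For $z=\lambda\in\Lambda$, write $\chi u^\lambda=u^\lambda-(1-\chi)u^\lambda$. The last term has bounded $s$-th derivative because $\lambda\le s$. Nonnegativity and the remaining bounds follow from $f_0\ge e^{-1}$ on $[0,1]$ and $L\ge2$.

**Proposition 4.** Let $\Lambda\subset(0,s]$ be compact and $\omega=\omega(\Lambda)$. There is $c_1>0$ such that the following hold for estimating $f(0)$.

(i) For large $N$, every linear estimator has maximal MSE at least $c_1N^{-\omega}$ over $\mathcal G_1(\Lambda)$.

(ii) For large $N$, every estimator has maximal MSE at least $c_1N^{-\omega}$ over $\mathcal G_\infty(\Lambda)$.

(iii) For each $\eta>0$, some linear estimator has maximal MSE $O(N^{-\omega+\eta})$ over $\mathcal G_\infty(\Lambda)$.

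**Proof:** *Parts (i) and (ii).* Let $\Phi$ be the convex hull of the $\varphi_{z,\zeta}$ with $z\in\Gamma$. It is symmetric, and its members vanish at zero. Put $\varepsilon=N^{-1/2}$ and $\delta=2^{-s-1}c\,\varepsilon^\omega$.

We claim that the $L^2$ distance from $\delta\chi$ to $\Phi$ is at most $\varepsilon$. If not, separation gives $k$ with $\|k\|_2=1$ and

$$\delta\int k\chi>\varepsilon+\beta,\qquad\beta=\sup_{\varphi\in\Phi}\int k\varphi.$$

Lemma 2 applies to $k\chi$ with $b=\beta/c$. It gives $\delta\int k\chi\le\varepsilon^\omega\beta^{1-\omega}\le\varepsilon+\beta$, a contradiction.

Choose $\varphi\in\Phi$ such that $\psi=\delta\chi-\varphi$ has $\|\psi\|_2\le2\varepsilon$. By (3.2), $f_\psi$ is a convex combination of members of $\mathcal G_1(\Lambda)$. Since $\omega<1$, for large $N$ we have $f_\psi(0)-f_0(0)\ge\delta-2\varepsilon\ge\delta/2$.

The chi-square divergence of $f_\psi$ from $f_0$ is at most $\int\psi^2/f_0\le4e/N$, so that of the whole sample is bounded. For any estimator $U$, the Cauchy–Schwarz inequality then gives

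$$\delta/2\le|\operatorname{bias}_{f_\psi}U|+|\operatorname{bias}_{f_0}U|+C(\operatorname{Var}_{f_0}U)^{1/2}.$$

This proves (ii). If $U$ is linear, its bias is affine in $f$. The first term is then bounded by the largest absolute bias over $\mathcal G_1(\Lambda)$, which proves (i).

*Part (iii).* Fix a small $\eta>0$; constants may depend on it. Let $\Lambda_\eta\subset(0,s)$ be the closed $\eta/2$-neighborhood in $\mathbb R$ of

$$(\Lambda\cup\{1,\dots,s-1\})\cap(0,s-\eta].$$

It is a finite union of nondegenerate intervals. Brownian motion misses finite sets, and a stopped path that misses a compact set stays a positive distance from it. Hence $\omega_\eta=\omega(\Lambda_\eta)$ satisfies $\liminf_{\eta\to0}\omega_\eta\ge\omega$.

The Green function of the strip $-\frac12<\operatorname{Re}z<s$ with real pole $\lambda$ is $-\log|b_\lambda(z)|$, where

$$b_\lambda(z)=\frac{\sin\kappa(z-\lambda)}{\sin\kappa(z+\lambda+1)}.$$

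This function is analytic on the closed strip, where $|b_\lambda|\le1$.

The probability of leaving the strip on the left from $z$ is $r(z)=(s-\operatorname{Re}z)/(s+\frac12)$. The probability $V(z)$ of doing so after hitting $\Lambda_\eta$ is the balayage of $r$ onto $\Lambda_\eta$. It is therefore a Green potential,

$$V(z)=-\int\log|b_\lambda(z)|\,d\nu(\lambda),$$

of a finite positive measure $\nu$ on $\Lambda_\eta$. Every point of an interval is regular, so $V=r$ on $\Lambda_\eta$. Also $r(0)-V(0)=\omega_\eta$.

Approximate $\nu$ weakly by measures $w\sum_{l}\delta_{\mu_l}$ with finitely many equally weighted atoms in $\Lambda_\eta$. Their potentials converge at $0$. Along any convergent sequence of points in $\Lambda_\eta$, their lower limit is at least $V$ at the limit point, because the Green function is nonnegative and lower semicontinuous. By compactness we can therefore fix $w>0$ and $B=\prod_lb_{\mu_l}$ with

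$$-w\log|B|\ge r-\eta\ \text{ on }\Lambda_\eta,\qquad -w\log|B(0)|\le V(0)+\eta.$$

If $\Lambda_\eta$ is empty, take $B=1$. Put

$$H(z)=N^{(s-z)/(2s+1)}B(z)^{\lceil(w/2)\log N\rceil},\qquad M(z)=e^{z^2}\frac{H(z)}{H(0)},\qquad \epsilon_N=\frac1{|H(0)|}.$$

Then

$$\epsilon_N\le CN^{-(\omega_\eta-\eta)/2},\qquad |M|\le C\epsilon_NN^{\eta/2}\ \text{ on }\Lambda_\eta.\tag{3.3}$$

Define the real function

$$k(u)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=\sigma}M(z)u^{-z-1}\,dz.$$

By Cauchy's theorem it does not depend on $\sigma\in[-\frac12,s]$, and for each such $\sigma$,

$$|k(u)|\le C\epsilon_NN^{(s-\sigma)/(2s+1)}u^{-\sigma-1}.\tag{3.4}$$

Mellin inversion gives $\int_0^\infty k(u)u^\lambda du=M(\lambda)$ for $0\le\lambda<s$. Plancherel's theorem at $\sigma=-\frac12$ gives $\|k\|_2^2\le CN\epsilon_N^2$. So the estimator $N^{-1}\sum_ik(Y_i)1[Y_i\le1]$ has variance $O(\epsilon_N^2)$.

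For its bias, expand $g$ in (2.1) at zero. Its Taylor coefficients are bounded, since $|g|\le2L$ and $|g^{(s)}|\le L$ on $[0,1]$. Thus on $[0,1]$ the density is the sum of $f(0)$, a combination of powers $u^\lambda$, and a remainder $O(u^{s-\eta})$. The powers have $\lambda\in\Lambda_\eta$ and $\lambda\le s-\eta$, and their absolute coefficients have bounded sum.

For $0\le\lambda\le s-\eta$, (3.4) with $\sigma=s$ gives $\int_1^\infty|k|u^\lambda du\le C\epsilon_N$. With $\sigma=s-2\eta$ it gives $\int_0^1|k|u^{s-\eta}du\le C\epsilon_NN^\eta$. Together with $M(0)=1$ and (3.3), these show that the bias is $O(\epsilon_NN^\eta)$. The MSE is therefore $O(N^{-\omega_\eta+3\eta})$, and $\eta$ is arbitrary. QED

The same lemma shows that the condition on $\gamma$ in Proposition 1 cannot be removed by using another estimator.

**Proposition 5.** Let $m\ge1$ and $a<s$. Suppose that some estimator of $f(0)$ has bias $O(\gamma^s)$ and variance $O(1/(N\gamma))$, uniformly over $\mathcal F(m,a)$. Then $\liminf N\gamma^{2s+1}>0$.

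**Proof:** Call the estimator $U$. Put $\Lambda=[a,s]$ and $h=N^{-1/(2s+1)}$, and suppose that $\rho=\gamma/h\to0$ along a subsequence. Let $\psi(u)=h^s\varphi_{z,\zeta}(u/h)$, where $z\in\Gamma$ or $(z,\zeta)=(0,1)$. The function $\xi=\psi/f_0-\int\psi$ has mean zero and variance at most $e/N$ under $f_0$. The bias at $f_{\theta\psi}$ is the polynomial

$$\beta(\theta)=\mathcal E_{f_0}\Big[U\prod_i(1+\theta\xi(Y_i))\Big]-1-\theta\Big(\psi(0)-\int\psi\Big).$$

By (3.2), $|\beta|\le Ch^s\rho^s$ on $[-1,1]$. For complex $|\theta|\le2$ the product has mean one and bounded second absolute moment. The variance assumption and the Cauchy–Schwarz inequality therefore give $|\beta(\theta)|\le Ch^s\rho^{-1/2}$ on that disk.

The Taylor polynomial of $\beta$ of degree $d$ is thus bounded on $[-1,1]$ by $Ch^s(\rho^s+2^{-d}\rho^{-1/2})$. By Bernstein's inequality, its derivative at zero is at most $d$ times this. Taking $d$ to be a large multiple of $\log(1/\rho)$ yields, uniformly in $z$ and $\zeta$,

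$$|\beta'(0)|\le Ch^s\rho^s\log(1/\rho).\tag{3.5}$$

Now put $k(u)=1+\sum_i\mathcal E_{f_0}[U-\mathcal E_{f_0}U\mid Y_i=u]$. Then $\beta'(0)=\int k\psi-\psi(0)$. The $N$ conditional expectations are projections on mutually orthogonal spaces, so

$$\int(k-1)^2f_0\le N\operatorname{Var}_{f_0}U\le C/\gamma.$$

Hence $u\mapsto hk(hu)\chi(u)$ has $L^2(0,1)$ norm $O(\rho^{-1/2})$. By (3.5), its transform satisfies $M(0)\to1$ and $|M(z)|\le C\rho^s\log(1/\rho)|z+2|^s$ on $\Gamma$. Lemma 2 gives

$$1\le C\rho^{\,s(1-\omega)-\omega/2}\log(1/\rho).$$

The exponent of $\rho$ is positive because $\omega([a,s])<2s/(2s+1)$. This contradicts $\rho\to0$. QED

**Remarks:**

1. Suppose a fixed bounded kernel on $[0,1]$, with integral one, is rescaled by $\gamma$. Its transform $M$ has only finitely many zeros in $[a,s]$, and at any other $\lambda$ the term $u^\lambda$ contributes bias $M(\lambda)\gamma^\lambda$. For $a\le1$ and $a<s$, its best rate exponent over $\mathcal G_1([a,s])$ is therefore $2a/(2a+1)$, whatever its order. Table 1 sets this against (3.1) and Proposition 1.

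2. The number of unknown terms may grow with $N$. If $m=o(\log N)$ and $a$ is fixed, then $A=N^{o(1)}$ and Proposition 1 keeps the exponent $2s/(2s+1)$. For $a<s$ this fails when $m$ is a large multiple of $\log N$. Indeed, $u^z/(z+2)^s$ is bounded for $\operatorname{Re}z\ge0$ and $0<u\le1$. Its Taylor polynomial of degree $d$ about $z=s$ thus has error $O((1-a/s)^d)$ on $[a,s]$, uniformly in $u$. By Carathéodory's theorem, the terms with $z\in[a,s]$ in the function $\varphi$ of the proof of Proposition 4 can be replaced by $d+2$ such terms with the same moments in $\lambda$ up to order $d$. For a suitable $d=O(\log N)$ this changes $\varphi$ by less than $\varepsilon$. So part (ii) holds with $O(\log N)$ terms.

**Table 1: Exponent of $1/N$ in the maximal MSE at zero over $\mathcal G_1([a,s])$**

| $a$ | $s$ | Fixed kernel of any order | Best linear estimator | $\tilde f$ |
|---|---|---|---|---|
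| 1/4 | 2 | 0.333 | 0.523 | 0.800 |
| 1/4 | 4 | 0.333 | 0.532 | 0.889 |
| 1/2 | 2 | 0.500 | 0.648 | 0.800 |
| 1/2 | 4 | 0.500 | 0.661 | 0.889 |
| 1 | 4 | 0.667 | 0.774 | 0.889 |

Raising $s$ helps linear estimators very little. For $a=\frac12$ their exponent tends to $\frac23$ as $s\to\infty$, while that of $\tilde f$ tends to one.

## 4. Conclusion

Boundary bias reduction of any order extends to bounded densities with finitely many unknown power terms. The rate is the one for smooth densities, uniformly on the half-line. When an exponent ranges over a set of positive capacity below $s$, only a nonlinear estimator can attain it. These results concern rates: the constant $A$ is conservative, and we have not derived a limiting distribution or run simulations.
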